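\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\id}{{\rm id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diam}{diam}

\title{A short proof of the existence of Cournot-Nash equilibria in the non-potential case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Blanchet and Carlier on the existence of Cournot-Nash equilibria under local congestion and non-symmetric interactions. We replace the congestion cost by a Lipschitz toll, set by an auctioneer, and apply Kakutani's fixed-point theorem once. No energy functional and no theorem of optimal transport is used. The euclidean, differentiability and power growth assumptions of the original statement are not needed, and the regular part of the cost need not be separable.
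\end{abstract}

\section{Introduction}

Games with a continuum of players go back to Aumann~\cite{Aumann} and Schmeidler~\cite{Schmeidler}. In the formulation of Mas-Colell~\cite{MasColell}, an agent of type $x\in X$ picks an action $y\in Y$ and pays a cost which also involves the distribution $\nu$ of all the actions. A Cournot-Nash equilibrium is a joint law of types and actions under which almost every agent plays a best reply to $\nu$. When the cost is weakly-$*$ continuous in $\nu$, Kakutani's theorem provides an equilibrium at once. Congestion destroys this continuity, because it makes the cost of $y$ depend on the density of $\nu$ at $y$.
\smallskip

Blanchet and Carlier handled congestion by optimal transport, first for potential games~\cite{BCpot} and then for non-symmetric interactions~\cite[Theorem~6.2]{BC}. The latter theorem, the general existence result of~\cite{BC}, is our subject. Its proof freezes the interaction term, minimises the sum of a transport cost and an energy in $\LL^p$, and applies Schauder's theorem to the map giving the minimiser. To see that a fixed point is an equilibrium, it refers to~\cite[proof of Theorem~3.2]{BCpot}, where the transport cost is differentiated with respect to a marginal. We know of no other proof. For finite spaces and symmetric interactions, Blanchet, Carlier and Nenna~\cite{BCN} replace differentiation by convex duality. Later existence results for non-potential games concern costs which are continuous in $\nu$ for the uniform norm~\cite{BZ}, or finitely many actions~\cite{DPS}.
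\smallskip

Our aim is to show that Mas-Colell's argument does cope with congestion, once an auctioneer is added. Agents pay a toll $u(y)$ in place of the congestion cost. The auctioneer compares their distribution of actions with the density which would justify this toll, and chooses among $2$-Lipschitz tolls so as to maximise the value of the difference. The distance on $Y$ is chosen so that the rest of the cost is $1$-Lipschitz. Any toll can then be lowered to a $1$-Lipschitz one without changing what the agents pay. From there the auctioneer is free to move in every direction, so the difference must vanish.
\smallskip

The ingredients are classical. The price-setting player is that of Arrow and Debreu~\cite{AD}. The reading of the congestion cost as a supply price, and its inversion to express the density, appear in~\cite[Sections~2.1 and~3.3]{BCpot}. Lowering the toll is the double $c$-transform of optimal transport and hedonic pricing~\cite{Villani,Ekeland}. That a large enough Lipschitz bound is harmless is a form of exact penalisation~\cite{Clarke}; see~\cite[Section~5.5]{SM} for a related remark on transport with fixed marginals. What we contribute is their combination.
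\smallskip

Section~\ref{model} describes the game and associates a density to each toll. Section~\ref{exist} contains the existence proof. In Section~\ref{sep} we read off the theorem of Blanchet and Carlier, compare the two proofs and discuss the assumptions.
\smallskip

{\bf Notations:} $X$ and $Y$ are compact metric spaces. For such a space $Z$, the set $\PP(Z)$ of Borel probability measures carries the weak-$*$ topology, for which it is compact and metrisable, and $\CC(Z)$ carries the uniform norm. We write $T_\#m$ for the image of a measure $m$ by a map $T$. As in~\cite{BC}, increasing means strictly increasing.

\section{The congested case: equilibria and tolls}\label{model}

We fix a distribution of types $\mu\in\PP(X)$ and a finite, non-zero Borel measure $m_0$ on $Y$. When the distribution of actions is $\nu=\rho\,m_0$, an agent of type $x$ who plays $y$ pays
\[
C(x,y,\nu)+f(y,\rho(y))\;.
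\]
We assume:
\begin{itemize}
\item[{\bf (A1)}] $C$ is continuous on $X\times Y\times\PP(Y)$,
\item[{\bf (A2)}] $f(\cdot,t)$ is Borel and bounded for each $t>0$, $f(y,\cdot)$ is continuous and increasing on $(0,+\infty)$ for each $y$, and $\inf_y f(y,t)\to+\infty$ as $t\to+\infty$.
\end{itemize}
The value $f(y,0)$ is the limit of $f(y,t)$ as $t\to0^+$, and may be $-\infty$.

\begin{defi}[Cournot-Nash equilibrium]\label{defeq}
An \emph{equilibrium} is a measure $\gamma\in\PP(X\times Y)$, with first marginal $\mu$ and second marginal of the form $\nu=\rho\,m_0$, such that for some $\varphi\in\CC(X)$
\begin{equation}\label{equi}
C(x,y,\nu)+f(y,\rho(y))\ge\varphi(x)
\end{equation}
for all $x$ and $m_0$-a.e.\ $y$, with equality $\gamma$-a.e.
\end{defi}

Let $g(y,\cdot)$ be the inverse of $f(y,\cdot)$, extended by $g(y,s)=0$ for $s\le f(y,0)$. It is continuous and non-decreasing on $\R$. To a toll $u\in\CC(Y)$ we associate
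\[
\rho_u(y):=g(y,u(y))\;,
\]
whose integral need not be $1$. By construction,
\begin{equation}\label{supply}
f(y,\rho_u(y))\ge u(y)\quad\mbox{for all $y$, with equality if $\rho_u(y)>0$.}
\end{equation}
For $t>0$ we have
\begin{equation}\label{level}
\{\rho_u>t\}=\{f(\cdot,t)<u\}\;.
\end{equation}
By {\bf (A2)}, $\rho_u$ is therefore Borel and has an upper bound which depends only on an upper bound for $u$. By dominated convergence, $u\mapsto\rho_u$ is continuous from $\CC(Y)$ to $\LL^1(m_0)$.

\section{Existence: a fixed point on plans and tolls}\label{exist}

We use Kakutani's theorem in the form due to Fan~\cite{Fan} and Glicksberg~\cite{Glicksberg}: \emph{a set-valued map from a non-empty compact convex subset of a locally convex Hausdorff space to itself, with non-empty convex values and a closed graph, has a fixed point.}

\begin{thm}[Existence of equilibria under congestion]\label{main}
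Under {\bf (A1)} and {\bf (A2)} there is an equilibrium whose density $\rho$ is bounded.
\end{thm}

\begin{proof}
Replace the distance $d_Y$ of $Y$ by
\[
d_Y(y,z)+\max_{x\in X,\ \nu\in\PP(Y)}|C(x,y,\nu)-C(x,z,\nu)|\;.
\]
Since $C$ is uniformly continuous the topology is unchanged, and every $C(x,\cdot,\nu)$ is now $1$-Lipschitz. Fix $y_0\in Y$ and set
\[
t_0:=1/m_0(Y),\qquad M:=\sup_{y\in Y}|f(y,t_0)|,\qquad R:=M+2\diam Y\;.
\]

\emph{Step 1: the fixed point.} Let $K$ be the set of $\gamma\in\PP(X\times Y)$ with first marginal $\mu$, and let
\[
U:=\{u\in\CC(Y)\;:\;u\mbox{ is $2$-Lipschitz and }|u(y_0)|\le R\}\;.
\]
Both sets are non-empty, convex and compact, the second by the Arzel\`a-Ascoli theorem. Given $(\gamma,u)\in K\times U$, write $\nu$ for the second marginal of $\gamma$ and $e:=\nu-\rho_u\,m_0$ for the excess demand, and define
\[
\Phi(\gamma,u):=\left(\argmin_{\eta\in K}\int_{X\times Y}\{C(x,y,\nu)+u(y)\}\dd\eta\right)\times\left(\argmax_{v\in U}\int_Y v\dd e\right).
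\]
The two integrals are linear in $\eta$ and in $v$ respectively. They are jointly continuous in $(\gamma,u,\eta,v)$: along a convergent sequence the integrands converge uniformly, and the measures converge weakly-$*$ with bounded total variation. Hence $\Phi$ has non-empty convex values and a closed graph. From now on $(\gamma,u)$ is a fixed point of $\Phi$.
\smallskip

\emph{Step 2: agents play best replies to the toll.} The function $\varphi(x):=\min_{y}\{C(x,y,\nu)+u(y)\}$ is continuous, and we claim that
\begin{equation}\label{demand}
C(x,y,\nu)+u(y)\ge\varphi(x)\quad\mbox{for all $(x,y)$, with equality $\gamma$-a.e.}
\end{equation}
Given $\eps>0$, let $T(x)$ be the first term $y$ of a fixed dense sequence in $Y$ for which $C(x,y,\nu)+u(y)<\varphi(x)+\eps$. The map $T$ is Borel, and comparing $\gamma$ with $\eta=(\id,T)_\#\mu$ gives $\int\{C(x,y,\nu)+u(y)-\varphi(x)\}\dd\gamma\le\eps$. The integrand is non-negative and $\eps$ is arbitrary, whence~\eqref{demand}.
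\smallskip

\emph{Step 3: the total excess demand is zero.} Suppose that $e(Y)>0$. Adding a positive constant to $u$ would increase $\int u\dd e$, so $u(y_0)=R$. Then $u\ge M\ge f(\cdot,t_0)$ on $Y$, hence $\rho_u\ge t_0$ and $e(Y)\le0$, a contradiction. In the same way, $e(Y)<0$ would give $u(y_0)=-R$, $u\le-M$, $\rho_u\le t_0$ and $e(Y)\ge0$. Thus $e(Y)=0$. Every $2$-Lipschitz function belongs to $U$ up to an additive constant, so
\begin{equation}\label{auction}
\int_Y v\dd e\le\int_Y u\dd e\quad\mbox{for every $2$-Lipschitz function $v$.}
\end{equation}

\emph{Step 4: the excess demand is zero.} Consider the highest toll at which some type would accept the action $y$:
\[
w(y):=\max_{x\in X}\{\varphi(x)-C(x,y,\nu)\}\;.
\]
As a maximum of $1$-Lipschitz functions, $w$ is $1$-Lipschitz. By~\eqref{demand}, $w\le u$ everywhere and $w=u$ $\nu$-a.e. For any $1$-Lipschitz function $h$ we may take $v=w+h$ in~\eqref{auction}, which gives
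\[
\int_Y h\dd e\;\le\;\int_Y(u-w)\dd e\;=\;-\int_Y(u-w)\,\rho_u\dd m_0\;\le\;0\;.
\]
The same holds for $-h$. Since Lipschitz functions are dense in $\CC(Y)$, we obtain $e=0$.
\smallskip

Thus $\nu=\rho_u\,m_0$ with $\rho_u$ bounded. In particular $\rho_u>0$ $\nu$-a.e., so~\eqref{supply} is an equality $\nu$-a.e. Adding~\eqref{supply} and~\eqref{demand} gives~\eqref{equi}, with equality $\gamma$-a.e.
\end{proof}

\section{The separable case: non-symmetric interactions}\label{sep}

\subsection{The theorem of Blanchet and Carlier}

In~\cite[Section~6.2]{BC} the cost is
\begin{equation}\label{sepcost}
c(x,y)+f(y,\rho(y))+\I[\nu](y)\;,
\end{equation}
the model case being $\I[\nu](y)=\int_Y\phi(y,z)\dd\nu(z)$ with a continuous kernel $\phi$ which need not be symmetric. The congestion term satisfies, for some $\alpha>0$ and $\kappa>0$,
\begin{equation}\label{growth}
\kappa^{-1}(t^\alpha-1)\le f(y,t)\le\kappa\,(t^\alpha+1)\quad\mbox{for all $y\in Y$ and $t\ge0$.}
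\end{equation}
It is tacitly understood there that $m_0$ is finite and that $f$ is measurable in $y$ and continuous in $t$; see Section~\ref{assump}. The notion of equilibrium~\cite[Definition~3.1]{BC} is that of Definition~\ref{defeq}, with the further requirement that $\nu$ belong to a domain $\mathcal D$. This domain is described both by $\int_Y f(y,\rho(y))\dd m_0<+\infty$ and by $\rho\in\LL^{1+\alpha}(m_0)$.

\begin{coro}[Existence for non-symmetric interactions]\label{BCthm}
Let $c\in\CC(X\times Y)$ and let $\I:\PP(Y)\to\CC(Y)$ be continuous. Let $f$ be Borel in $y$, continuous and increasing in $t$, and satisfy~\eqref{growth}. Then the game with cost~\eqref{sepcost} has an equilibrium with $\nu\in\mathcal D$.
\end{coro}

\begin{proof}
The function $C(x,y,\nu):=c(x,y)+\I[\nu](y)$ satisfies {\bf (A1)}, and $f$ satisfies {\bf (A2)} thanks to~\eqref{growth}. The density given by Theorem~\ref{main} is bounded, so it meets both descriptions of $\mathcal D$.
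\end{proof}

This is~\cite[Theorem~6.2]{BC} without its hypothesis {\bf (H)}. That hypothesis asks that $X$ be the closure of a bounded connected open subset of $\R^d$ with negligible boundary, that $\mu$ be equivalent to the Lebesgue measure on $X$, and that $c$ be differentiable in $x$ with a bounded gradient. Theorem~\ref{main} also applies to $f(y,t)=\log t$, which violates~\eqref{growth} and is studied numerically in~\cite[Section~6.3]{BC}.

\subsection{Comparison with the variational proof}

Each proof uses one fixed-point theorem. The variational proof needs in addition:
\begin{itemize}
\item weak compactness and lower semi-continuity in $\LL^p$, to solve the frozen problem,
\item the weak continuity of its minimiser with respect to the frozen measure,
\item Kantorovich duality and the differentiability in $\nu$ of the optimal transport cost $\W_c(\mu,\nu)$, which is where {\bf (H)} enters,
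\item the first variation of the energy, and the passage from the optimality condition to~\eqref{equi}.
\end{itemize}
None of these occurs above. Apart from Kakutani's theorem, we used the compactness of sets of probability measures, the Arzel\`a-Ascoli theorem, dominated convergence and the density of Lipschitz functions.

Kantorovich duality is in fact a by-product of the argument. Take $C=c$ and $m_0\in\PP(Y)$, and run the proof with $\rho_u\equiv1$ and any $R>0$, so that $e(Y)=0$ is automatic. It yields a plan $\gamma$ with marginals $\mu$ and $m_0$, and continuous functions $\varphi$ and $u$ such that $\varphi(x)-u(y)\le c(x,y)$ with equality $\gamma$-a.e.

\subsection{Remarks on the assumptions}\label{assump}

Nothing in this paragraph is needed for Corollary~\ref{BCthm}. We first check that the continuity of $f(y,\cdot)$ and the finiteness of $m_0$ have to be read into~\cite[Theorem~6.2]{BC}. In both examples $X=[0,1]$, $\mu$ is the Lebesgue measure and $c=0$, so that {\bf (H)} holds, and $f$ satisfies~\eqref{growth} with $\alpha=1$.
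\begin{itemize}
\item Let $m_0$ be the uniform probability on $Y=\{0,1\}$, $\I[\nu](y)=y$ and $f(y,t)=t+2\cdot{\bf 1}_{\{t\ge1\}}$. If $\rho(0)\le1$, action $1$ is played and costs at least $4$, while action $0$ costs at most $3$. If $\rho(0)>1$, action $0$ is played and costs more than $3$, while action $1$ costs less than $2$. There is no equilibrium.
\item Let $m_0$ be the counting measure on a countably infinite compact space $Y$, $\I=0$ and $f(y,t)=t$. Every probability density has infimum $0$, so each action which is played is beaten by a less crowded one. Again there is no equilibrium.
\end{itemize}
Strict monotonicity, which the proof in~\cite{BC} also uses, can on the contrary be removed by a limit.

\begin{coro}[Non-decreasing congestion]
Theorem~\ref{main} and Corollary~\ref{BCthm} remain true when ``increasing'' is replaced by ``non-decreasing''.
\end{coro}

\begin{proof}
The functions $f_n(y,t):=f(y,t)+(t-t_0)/n$ satisfy {\bf (A2)} and all lead to the same set $U$. Let $(\gamma_n,u_n)\in K\times U$ and $\rho_n$ be the corresponding fixed points and densities. By~\eqref{level} for $f_n$, the $\rho_n$ are uniformly bounded. Along a subsequence, $(\gamma_n,u_n)\to(\gamma,u)$ in $K\times U$ and $\rho_n\to\rho$ weakly in $\LL^2(m_0)$. Then $\rho$ is bounded and the second marginal of $\gamma$ is $\rho\,m_0$. The minimality of $\gamma_n$ in Step~1 passes to the limit, so~\eqref{demand} holds by Step~2.

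Fix a rational $t>0$. By~\eqref{level} for $f_n$, we have $\rho_n(y)>t$ for large $n$ if $f(y,t)<u(y)$, and $\rho_n(y)\le t$ for large $n$ if $f(y,t)>u(y)$. Applying Fatou's lemma on Borel subsets of these two sets, we get $\rho\ge t$ a.e.\ on $\{f(\cdot,t)<u\}$ and $\rho\le t$ a.e.\ on $\{f(\cdot,t)>u\}$. As $f(y,\cdot)$ is continuous, it follows that for $m_0$-a.e.\ $y$ we have $f(y,\rho(y))\ge u(y)$, with equality if $\rho(y)>0$. Adding this to~\eqref{demand} concludes the proof.
\end{proof}

\end{document}
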